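# The Minimax Regret of Factored Optimal-Transport Robust Policy Learning for Every Context Law and Transport Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline contextual bandits in which the context law and the reward laws may each shift within an optimal-transport (OT) ball. Luong et al. (2026) proved a regret bound of order $DC^\star_{\rm rob}\sqrt{\log(|\mathcal X||\mathcal A|/\delta)/n}$ and matched it on one family of instances. We give a learner, for any closed policy class, whose guarantee implies theirs up to a constant and needs no coverage assumption. We then determine the minimax regret of the unrestricted class up to constants, for every context law, transport cost, radius and sample size, every $\delta\le1/4$, and every profile of optimal-action propensities up to $1/2$. The rate is a quantile of the worst-case expectation of an explicit noise vector. A two-stage learner attains it without knowing the context law, the behavior policy or the profile, provided the propensities are at least inverse-polynomial in $|\mathcal A|$. The earlier learner can be suboptimal by a factor $\sqrt{\log(|\mathcal X|/\delta)}$. We also obtain the minimax rate for continuous contexts with Hölder reward laws.

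## 1 Introduction

A policy learned from logged bandit data is often used on a different population, whose responses may also have changed. Factored distributionally robust optimization (DRO) gives each of these shifts its own ambiguity set (Mu et al., 2022; Shen et al., 2024). For OT ambiguity sets, Luong et al. (2026) showed that pessimism requires coverage only along an optimal policy. Their regret bound is the strongest we know of in this model.

That bound treats all context–action cells alike. Each cell pays for a union bound over the whole table and for the full confidence term $\log(1/\delta)$. Moreover, one context of probability zero makes the bound infinite. The accompanying lower bound uses a particular context law, the discrete cost and a specially built policy class. It does not say what is achievable for the context law and cost of a given application.

An adversary with a small budget can send mass to only a few contexts, so the logarithm ought to reflect the geometry of the ambiguity set. This leads to our question: *for a given context law, transport cost and coverage profile, what is the minimax robust regret, and can a learner attain it without knowing the profile?* We answer the first part up to constants, and the second whenever the profile is not extremely small relative to the number of actions.

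### 1.1 Problem Setup

We use the model of Luong et al. (2026). The sets $\mathcal X$ and $\mathcal A$ are finite, except in Section 5.2, and rewards lie in $\mathcal Y=[0,D]$.

**Assumption 1 (Logged data).** The triples $(X_i,A_i,Y_i)_{i\le n}$ are i.i.d., with $X_i\sim P^0$, $A_i\mid X_i\sim\pi^0_{X_i}$ and $Y_i\mid X_i,A_i\sim Q^0_{X_i,A_i}$.

The class $\Pi$ is a nonempty closed set of stochastic policies. It is *unrestricted* if it contains all of them. Throughout, $\delta\in(0,1/4]$, and $C$ denotes a universal constant that may change between occurrences.

### 1.2 Factored OT-DRO Objective

**Assumption 2 (Transport costs).** The costs $c$ on $\mathcal X^2$ and $c_{\mathcal Y}$ on $\mathcal Y^2$ are nonnegative, bounded, lower semicontinuous and zero on the diagonal. The corresponding radii $\epsilon$ and $\epsilon_{\mathcal Y}$ are positive.

The robust reward $q(Q)$ is the smallest mean in the OT ball of radius $\epsilon_{\mathcal Y}$ around $Q$. By duality (Blanchet and Murthy, 2019; Luong et al., 2026, Lemma 1),
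$$q(Q)=\sup_{\lambda\ge0}\{\mathbb E_Q s_\lambda-\lambda\epsilon_{\mathcal Y}\},\qquad s_\lambda(y)=\inf_{y'\in\mathcal Y}\{y'+\lambda c_{\mathcal Y}(y,y')\}\in[0,D].\tag{1}$$
In particular, $q$ is convex and $D$-Lipschitz in total variation. Write $q(x,a)=q(Q^0_{x,a})$ and $q_\pi(x)=\sum_a\pi_x(a)q(x,a)$.

For $R\in\Delta(\mathcal X)$, let $\Gamma(R)$ be the set of plans $\gamma\in\Delta(\mathcal X^2)$ with first marginal $R$ and $\mathbb E_\gamma c\le\epsilon$. Let $\mathcal U(R)$ be the set of their second marginals. For $h:\mathcal X\to\mathbb R$ and $F:\mathcal X^2\to[0,\infty)$, define
$$\Phi_R(h)=\min_{P\in\mathcal U(R)}\mathbb E_Ph,\qquad \|F\|_R=\max_{\gamma\in\Gamma(R)}\sum_{x,z}\gamma(x,z)F(x,z).$$
Inside $\|\cdot\|_R$, a function of one context is evaluated at the destination $z$. The robust value of a policy is $V(\pi)=\Phi_{P^0}(q_\pi)$.

The next two lemmas are proved in Appendix A. The first is standard.

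**Lemma 1 (Lipschitz properties).** The functional $\|\cdot\|_R$ is monotone, subadditive and positively homogeneous, and $|\Phi_R(h)-\Phi_R(g)|\le\||h-g|\|_R$. For $[0,1]$-valued arguments, replacing $R$ by $R'$ changes $\Phi_R$ and $\|\cdot\|_R$ by at most $\mathrm{TV}(R,R')$.

The second lemma limits how far overestimates at some contexts can hide losses at others. It suffices to control the overestimates under three fixed laws, rather than over the whole ball.

**Lemma 2 (Three witnesses).** Fix $R$, $\theta:\mathcal X\to\mathbb R$ and $r>0$. There are $P_1,P_2,P_3\in\mathcal U(R)$, with $\mathbb E_{P_1}\theta=\Phi_R(\theta)$, such that for every $h:\mathcal X\to\mathbb R$,
$$\Phi_R(h)\ge\Phi_R(\theta)-r\ \text{ and }\ \max_i\mathbb E_{P_i}(h-\theta)_+\le r\quad\Longrightarrow\quad\Phi_R(h\wedge\theta)\ge\Phi_R(\theta)-6r.$$

### 1.3 Contributions

**Transport-aware pessimism for every policy class.** Theorem 1 charges transported mass a logarithm determined by the route it takes. It also shares a single budget $\log(1/\delta)$ among all cells. The result holds against every comparator and implies the main theorem of Luong et al.

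**Adaptation to unknown coverage.** For the unrestricted class, Theorem 2 bounds the regret by a quantity that is no larger up to a constant, the *robust width* of a pointwise optimal policy. The learner first chooses a coverage threshold for each context and then selects actions on fresh rewards.

**A matching lower bound for every geometry.** Theorem 3 shows that a robust width is the minimax regret for every context law, cost, radius and sample size. There is no logarithmic gap.

**Explicit rates.** Section 5 evaluates the rate for total-variation balls and shows that the earlier algorithm, as well as its analysis, is suboptimal there. It also treats continuous contexts, a direction left open by Luong et al.

### 1.4 Related Work

**Distributionally robust offline contextual bandits.** Si et al. (2020) and Kallus et al. (2022) use a joint KL ball, and Mandal (2026) obtains fast rates for $f$-divergence balls under overlap and margin conditions. Kido (2022) and Adjaho and Christensen (2022) study policy choice with transport neighborhoods. The factored guarantees of Mu et al. (2022) and Shen et al. (2024) need every cell to be covered. Table 1 compares our results with the closest work, from which we take the model and the single-cell concentration bound.

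| Work | Regret divided by $D$ | Scope |
|---|---|---|
| Luong et al., Theorem 1 | $O\big(C^\star_{\rm rob}\sqrt{\log(\lvert\mathcal X\rvert\lvert\mathcal A\rvert/\delta)/n}\big)$ | any $\Pi$, finite $C^\star_{\rm rob}$ |
| Luong et al., Theorem 2 | matching lower bound | one family, restricted $\Pi$ |
| **Theorem 1** | $O(T_\delta(\pi^\star))$ | any $\Pi$, no coverage assumption |
| **Theorem 2** | $O(W_\delta(\pi^\star))$ | unrestricted $\Pi$ |
| **Theorem 3** | $\Theta(\overline W_\delta)$ | unrestricted $\Pi$, every $P^0,c,\epsilon,n$ |

*Table 1: Regret bounds for factored OT-DRO. The three upper bounds in rows 1, 3 and 4 are compared in (6).*

**Pessimistic offline contextual bandits.** Without shift, Rashidinejad et al. (2021) and Li et al. (2022) obtain single-policy guarantees that are optimal up to logarithms. The latter also study adaptation across coverage classes. Xiao et al. (2021) give a lower bound for arbitrary arm counts in a single context. Penalizing whole policies rather than cells is familiar from Swaminathan and Joachims (2015) and Li et al. (2022).

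**Techniques.** Our count-ratio logarithm is a weighted union bound in the spirit of MOSS (Audibert and Bubeck, 2009). The criterion of Section 4 is the minimax quantile studied by Ma et al. (2024) and El Hanchi et al. (2024). Lemma 2 combines the classical supermodularity of a minimum with a localization argument for concave functions like that of Hjort and Pollard (1993). Peng and Yang (2025) find radius-dependent nonparametric rates for a different problem, regression under adversarial input perturbations.

## 2 Pessimistic Policy Learning for Factored OT-DRO

We first dominate the cell errors by independent exponential variables. We then turn these into bounds for whole policies, which serve as penalties.

**Count tables.** Let $N_{x,a}$ be the observed cell counts and $\nu^0_{x,a}=nP^0(x)\pi^0_x(a)$ their expectations. For any nonnegative table $\nu$ with total $n$, put $\nu_x=\sum_a\nu_{x,a}$ and $P^\nu(x)=\nu_x/n$. Write $\widehat P=P^N$. For $t\ge0$ and $m>0$, define
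$$\psi(t,m)=\min\{1,\sqrt{t/m}\},\qquad \psi(t,0)=1.$$
This function is nondecreasing, concave and subadditive in $t$, and nonincreasing in $m$. Multiplying $t$, or dividing $m$, by $k\ge1$ increases it by a factor of at most $\sqrt k$. The letter $E$, with any decoration, denotes an array of i.i.d. standard exponential variables.

### 2.1 Robust Reward Confidence Bounds

In each cell, form two disjoint groups of $\lfloor N_{x,a}/2\rfloor$ rewards, in order of appearance. Let $\widehat q^{(j)}(x,a)$ be the robust reward of the empirical law of group $j$, or zero if the group is empty.

**Lemma 3 (Cell errors; after Luong et al., Proposition 1).** Condition on all contexts and actions. On an enlarged probability space there are independent arrays $E^{(1)},E^{(2)}$ such that
$$|\widehat q^{(j)}(x,a)-q(x,a)|\le3D\,\psi(1+E^{(j)}_{x,a},N_{x,a})\qquad\text{for all }x,a,j.$$

### 2.2 From Reward Bounds to Policy-Value Bounds

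Let $b(x,z)=|\{z':c(x,z')\le c(x,z)\}|$ be the rank of $z$ as a destination from $x$. Reading a ratio with zero denominator as $\infty$, set
$$\ell^\nu(x,z,a)=1+\log\min\Big\{|\mathcal X||\mathcal A|,\ \frac{b(x,z)(\nu_x\vee\nu_z)}{\nu_{z,a}}\Big\},\qquad \ell^\nu(z,a)=1+\log\min\Big\{|\mathcal X||\mathcal A|,\ \frac{\nu_z}{\nu_{z,a}}\Big\}.\tag{2}$$

**Definition 1 (Transport penalty).** For a stochastic policy $\pi$,
$$T^\nu_\delta(\pi)=\max_{u\ge0,\ \sum_{z,a}u_{z,a}\le\log(1/\delta)}\Big\|\sum_a\pi_z(a)\,\psi\big(\ell^\nu(x,z,a)+u_{z,a},\ \nu_{z,a}\big)\Big\|_{P^\nu}.\tag{3}$$

**Definition 2 (Robust width).** For $m\in[0,\infty)^{\mathcal X}$ and $\ell\in[1,\infty)^{\mathcal X}$,
$$\mathsf W_\delta(R,m,\ell)=\min\big\{w:\ \mathbb P\big(\|\psi(\ell_z+E_z,m_z)\|_R>w\big)\le\delta\big\}.\tag{4}$$
For a deterministic policy $\pi$, let $W^\nu_\delta(\pi)$ be this quantity with $R=P^\nu$, $m_z=\nu_{z,\pi(z)}$ and $\ell_z=\ell^\nu(z,\pi(z))$.

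We omit the superscript when $\nu=\nu^0$. Lemma 3 and the following proposition are proved in Appendix B.

**Proposition 1 (Bounds uniform over policies).** Fix a table $\nu$.

(a) With probability at least $1-\delta$, every stochastic $\pi$ satisfies
$$\Big\|\sum_a\pi_z(a)\psi(1+E_{z,a},\nu_{z,a})\Big\|_{P^\nu}\le8T^\nu_\delta(\pi).$$

(b) Fix $P\in\mathcal U(P^\nu)$. With probability at least $1-\delta$, every deterministic $\pi$ satisfies
$$\sum_zP(z)\,\psi(1+E_{z,\pi(z)},\nu_{z,\pi(z)})\le8W^\nu_\delta(\pi).$$

Part (b) controls only one law at a time. Lemma 2 is what makes this sufficient.

### 2.3 Pessimistic Policy Learning

Put $\delta'=\delta^3$. Neither algorithm uses $P^0$ or $\pi^0$.

> **Algorithm 1 (Any closed class).** Output
> $$\widehat\pi\in\arg\max_{\pi\in\Pi}\big\{\Phi_{\widehat P}(\widehat q^{(1)}_\pi)-24D\,T^N_{\delta'}(\pi)\big\}.$$

> **Algorithm 2 (Unrestricted class).**
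> 1. Among deterministic policies, choose $\widetilde\pi$ maximizing $\Phi_{\widehat P}(\widehat q^{(1)}_\pi)-48D\,W^N_{\delta'}(\pi)$.
> 2. At each $x$, let $\widehat\pi(x)$ maximize $\widehat q^{(2)}(x,a)$ over the actions with $N_{x,a}\ge N_{x,\widetilde\pi(x)}$. Output $\widehat\pi$.

**Optimization.** Our results are statistical. We assume that these maximizations are solved exactly and do not claim polynomial running time. The constants are large and have not been optimized.

## 3 Regret Without a Coverage Assumption

Both theorems below are proved in Appendix C.

**Theorem 1 (Every policy class).** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies
$$V(\pi)-V(\widehat\pi)\le CD\,T_\delta(\pi)\qquad\text{for all }\pi\in\Pi.$$

Call a deterministic policy $\pi^\star$ *greedy* if $\pi^\star(x)\in\arg\max_aq(x,a)$ for every $x$. Greedy policies are optimal in the unrestricted class.

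**Theorem 2 (Unrestricted class).** Under Assumptions 1 and 2, fix a greedy $\pi^\star$. With probability at least $1-\delta$, Algorithm 2 satisfies
$$V(\pi^\star)-V(\widehat\pi)\le CD\,W_\delta(\pi^\star).$$

**Remark 1 (Recovery of the earlier bound).** The coefficient of Luong et al. is
$$C^\star_{\rm rob}=\max_{P\in\mathcal U(P^0)}\sum_{z,a}\frac{P(z)\pi^\star_z(a)}{\sqrt{P^0(z)\pi^0_z(a)}},\tag{5}$$
where terms with zero numerator are omitted. In (3), drop the truncation and use $\ell^\nu\le1+\log(|\mathcal X||\mathcal A|)$ and $u_{z,a}\le\log(1/\delta)$. This gives the second inequality in
$$\tfrac19W_\delta(\pi^\star)\le T_\delta(\pi^\star)\le C^\star_{\rm rob}\sqrt{\frac{\log(e|\mathcal X||\mathcal A|/\delta)}{n}}.\tag{6}$$
The first inequality, for deterministic $\pi^\star$, follows from Proposition 1(a), subadditivity of $\psi$, and $\ell^\nu(z,a)\le\ell^\nu(x,z,a)$. Thus Theorem 1 implies their Theorem 1 up to a constant. (For $\delta>1/4$, run it at $\delta=1/4$.) Under our bounds, a context absent from the logs costs at most the mass that the adversary can send to it.

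**Remark 2 (Theorem 2 fails for constrained learners).** Take the instances in Appendix D of Luong et al. with $d$ contexts, three actions, $\rho=\delta=1/4$ and $\mu=1/\log d$, for large $d$ and $n$. Their Theorem 2 forces regret of order $D\sqrt{d/n}\,\log d$ on learners confined to their class. Bounding the norm in (4) by a maximum gives $W_{1/4}(\pi^\star)=O(\sqrt{d\log d\,\log\log d/n})$, which is of smaller order.

## 4 Minimax Lower Bound

If the reward adversary can push every law to zero, all policies have zero regret. A lower bound therefore needs some nondegeneracy.

**Assumption 3 (Nondegenerate rewards).** Some law $Q^+$ on $\mathcal Y$ has $q(Q^+)\ge\alpha D$, where $\alpha\in(0,1]$.

The lower bound of Luong et al. uses squared cost with $\epsilon_{\mathcal Y}\le D^2/2$. There, the point mass at $D$ gives $\alpha=1/4$.

Fix $P^0$ and a profile $\mu\in(0,1/2]^{\mathcal X}$. Let $\mathcal M(P^0,\mu)$ contain the instances with context law $P^0$ that have a greedy policy with $\pi^0_x(\pi^\star(x))\ge\mu_x$ for all $x$. Let $\mathfrak R_\delta$ be the infimum of the $w$ for which some learner has $\mathbb P(V(\pi^\star)-V(\widehat\pi)>w)\le\delta$ throughout this class. Learners may randomize, may output any stochastic policy, and may know $P^0$ and $\mu$.

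**Theorem 3 (Minimax regret).** Suppose Assumptions 1–3 hold and $|\mathcal A|\ge3$. Put
$$m_x=nP^0(x)\mu_x,\qquad\bar\ell_x=1+\log\min\{|\mathcal A|,1/\mu_x\},\qquad\overline W_\delta=\mathsf W_\delta(P^0,m,\bar\ell).$$
Then for all $P^0$, $\mu$, $c$, $\epsilon$, $n\ge1$ and $\delta\le1/4$,
$$C^{-1}\alpha^2D\,\overline W_\delta\ \le\ \mathfrak R_\delta\ \le\ CD\,\overline W_\delta.$$

The upper bound is proved in Appendix C.4 and the lower bound in Appendix D.

**Adaptive optimality.** Suppose $\mu_x\ge|\mathcal A|^{-s}$ for all $x$ and some $s\ge1$. Then $\ell^{\nu^0}(x,\pi^\star(x))\le s\bar\ell_x$, so $W_\delta(\pi^\star)\le\sqrt s\,\overline W_\delta$ on $\mathcal M(P^0,\mu)$. Algorithm 2 is therefore minimax over all these classes simultaneously, within a factor $C\sqrt s/\alpha^2$. For smaller propensities, Theorem 3 still gives the minimax rate, but we do not determine the exact price of adaptation.

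## 5 Examples

Proofs for this section are in Appendix E.

### 5.1 Total-Variation Shift

**Corollary 1.** In the setting of Theorem 3, let $P^0$ be uniform on $d$ contexts, $c(x,z)=\mathbf 1\{x\ne z\}$ and $\epsilon\le1$. Let $\mu_x\equiv\mu\in[1/|\mathcal A|,1/2]$, $m=n\mu/d$ and $\ell=\log(e/\mu)$. Up to constants depending only on $\alpha$,
$$\mathfrak R_\delta\asymp D\Big[\psi\Big(\ell+\frac{\log(1/\delta)}d,\ m\Big)+\epsilon\,\psi\Big(\ell+\log\frac d\delta,\ m\Big)\Big].\tag{7}$$
In any closed class, Algorithm 1 achieves this bound against every deterministic comparator whose propensities are at least $\mu$.

When the optimal propensities equal $\mu$, the earlier bound is of order $D\sqrt{\log(d|\mathcal A|/\delta)/m}$ at every radius. In (7), only the mass $\epsilon$ that moves pays $\log(d/\delta)$.

**The earlier learner is suboptimal.** Take $|\mathcal A|=5$, $\mu=1/5$, $\delta\ge e^{-d}$ and $\epsilon\le1/\sqrt{\log(d/\delta)}$. Then (7) is $O(D/\sqrt m)$. Appendix E.1 gives instances on which the learner of Luong et al. has regret of order $D\sqrt{\log(d/\delta)/m}$, with probability tending to one as $n\to\infty$. The ratio grows like $\sqrt{\log d}$ at fixed $\delta$ and like $\sqrt d$ at $\delta=e^{-d}$.

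### 5.2 Continuous Contexts

Let $P^0$ be uniform on $[0,1]^k$, with $c(x,z)=\|x-z\|_\infty$ and $\epsilon\in(0,1]$. Define $V$ as before, with an infimum in place of the minimum. Fix $\beta\in(0,1]$ and $\mu\in(0,1/2]$. Consider the instances in which $\mathrm{TV}(Q^0_{x,a},Q^0_{z,a})\le\|x-z\|_\infty^\beta$ for all $x,z,a$, and some measurable greedy policy has propensity at least $\mu$ everywhere.

**Corollary 2.** Suppose Assumption 3 holds, $|\mathcal A|\ge2$ and $\delta\le1/50$. The minimax regret over this class satisfies
$$\mathfrak R_\delta\asymp D\Big(\frac{\log(e+n\epsilon^{2\beta+k})}{n}\Big)^{\beta/(2\beta+k)}.$$
The constants depend on $k,\beta,|\mathcal A|,\mu,\alpha,\delta$, but not on $n$ or $\epsilon$.

Context robustness thus leaves the rate unchanged up to radius $n^{-1/(2\beta+k)}$. At constant radius, the rate becomes that of sup-norm estimation.

## 6 Conclusion

The robust width gives the minimax regret of factored OT-DRO for each context law, transport geometry and coverage profile. For arbitrary policy classes, a transport-aware penalty improves the previous guarantee and removes its coverage assumption. Efficient implementations, the exact rate for a given constrained class, and the price of adapting to very small propensities remain open.

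## References

- Adjaho, C. and Christensen, T. (2022). Externally valid policy choice. Preprint.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*
- El Hanchi, A., Maddison, C. and Erdogdu, M. (2024). Minimax linear regression under the quantile risk. arXiv:2406.12145.
- Hjort, N. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report.
- Kallus, N., Mao, X., Wang, K. and Zhou, Z. (2022). Doubly robust distributionally robust off-policy evaluation and learning. *ICML*.
- Kido, D. (2022). Distributionally robust policy learning with Wasserstein distance. arXiv:2205.04637.
- Li, G., Ma, C. and Srebro, N. (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.
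- Luong, K., Nguyen, T., Ta, H., Dam, T. Q. and Tran, H. T. (2026). Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits. arXiv:2611.38654.
- Ma, T., Verchand, K. and Samworth, R. (2024). High-probability minimax lower bounds. arXiv:2406.13447.
- Mandal, D. (2026). Distributionally-robust policy learning with observational data. arXiv:2610.25591.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Mu, T., Chandak, Y., Hashimoto, T. and Brunskill, E. (2022). Factored DRO: factored distributionally robust policies for contextual bandits. *NeurIPS*.
- Peng, J. and Yang, Y. (2025). Adversarial learning for nonparametric regression: minimax rate and adaptive estimation. arXiv:2506.01267.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*.
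- Shen, Y., Xu, P. and Zavlanos, M. (2024). Wasserstein distributionally robust policy evaluation and learning for contextual bandits. arXiv:2309.08748.
- Si, N., Zhang, F., Zhou, Z. and Blanchet, J. (2020). Distributionally robust batch contextual bandits. arXiv:2006.05630.
- Swaminathan, A. and Joachims, T. (2015). Counterfactual risk minimization. *ICML*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Xiao, C., Wu, Y., Lattimore, T., Dai, B., Mei, J., Li, L., Szepesvári, C. and Schuurmans, D. (2021). On the optimality of batch policy optimization algorithms. arXiv:2104.02293.

---

# Appendix

Appendix A proves the deterministic lemmas, B the confidence bounds, C the upper bounds, D the lower bound, and E the examples. We rescale rewards so that $D=1$.

We use one coupling fact repeatedly. If $Z_i$ are independent and $\mathbb P(Z_i>t)\le e^{-t}$ for all $t\ge0$, then on an enlarged space $Z_i\le E_i$ for an array $E$.

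## A OT Duality and Deterministic Properties

### A.1 Lipschitz properties (Lemma 1)

The first assertions follow from the definitions. Linear programming duality gives
$$\|F\|_R=\min_{\eta\ge0}\Big\{\eta\epsilon+\sum_xR(x)\max_z[F(x,z)-\eta c(x,z)]\Big\}.$$
If $F$ is $[0,1]$-valued, so is the inner maximum, because $c(x,x)=0$. This gives the total-variation bound for $\|\cdot\|_R$. The bound for $\Phi_R$ follows from $\Phi_R(h)=1-\|1-h\|_R$. ∎

### A.2 Three witnesses (Lemma 2)

Write $\Phi=\Phi_R$ and $v=\Phi(\theta)$. By duality, $\Phi(h)=\max_{\eta\ge0}L_h(\eta)$, where
$$L_h(\eta)=-\eta\epsilon+\sum_xR(x)\min_z\{h(z)+\eta c(x,z)\}.$$
We use two properties:
$$L_h(\eta+s)\ge L_h(\eta)-s\epsilon\quad(s\ge0),\qquad L_{h\wedge\theta}+L_{h\vee\theta}\ge L_h+L_\theta.\tag{8}$$
The first holds because $c\ge0$. For the second, fix $x$ and consider the minima for $h$ and for $\theta$. The minimum for $h\wedge\theta$ equals the smaller of them, and the minimum for $h\vee\theta$ is at least the larger.

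**Step 1: construct the witnesses.** Let $P_1$ attain $\Phi(\theta)$. The function $L_\theta$ is continuous and concave, and tends to $-\infty$. Hence $\{L_\theta\ge v-3r\}$ is an interval $[\eta_-,\eta_+]$ containing a maximizer $\eta^\star$. We have $L_\theta(\eta_+)=v-3r$, and likewise at $\eta_-$ if $\eta_->0$. If $\eta_-=0$, set $P_3=P_1$ and omit the statements about $\gamma_-$ below.

Let $\gamma_\pm$ send the mass $R(x)$ at each $x$ to a minimizer of $\theta(z)+\eta_\pm c(x,z)$. Write its cost as $k_\pm\epsilon$. For all $h$ and $\eta$,
$$L_h(\eta)\le v-3r+\mathbb E_{\gamma_\pm}(h-\theta)_++(\eta-\eta_\pm)(k_\pm-1)\epsilon.\tag{9}$$
Taking $h=\theta$ and $\eta=\eta^\star$ shows that $k_+<1<k_-$.

Let $P_2$ be the second marginal of $\gamma_+$. Mix $\gamma_-$, with weight $1/k_-$, with the diagonal plan, and let $P_3$ be the second marginal of the mixture. Both laws lie in $\mathcal U(R)$.

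**Step 2: localize the multiplier.** Let $h$ satisfy the hypotheses, and let $\widehat\eta$ maximize $L_h$. Then $\mathbb E_{\gamma_+}(h-\theta)_+\le r$ and $\mathbb E_{\gamma_-}(h-\theta)_+\le k_-r$.

If $\widehat\eta\ge\eta_+$, then (9) gives $\Phi(h)\le v-2r$. If $\widehat\eta\le\eta_--r/\epsilon$, it gives $\Phi(h)\le v-3r+k_-r-(k_--1)r=v-2r$. Both contradict $\Phi(h)\ge v-r$. Thus $\eta'=\widehat\eta\vee\eta_-$ lies in $[\eta_-,\eta_+]$, and $\eta'-\widehat\eta\le r/\epsilon$.

**Step 3: apply supermodularity.** By (8), $L_h(\eta')\ge v-2r$. Also $L_\theta(\eta')\ge v-3r$ and $L_{h\vee\theta}(\eta')\le\Phi(h\vee\theta)\le\mathbb E_{P_1}(h\vee\theta)\le v+r$. Therefore
$$\Phi(h\wedge\theta)\ge L_{h\wedge\theta}(\eta')\ge(v-2r)+(v-3r)-(v+r)=v-6r.\qquad∎$$

## B Finite-Sample Confidence Bounds

### B.1 Cell errors (Lemma 3)

We recall the argument of Luong et al. Let $Q_m$ be the empirical law of $m$ draws from $Q$. By (1), $|q(Q_m)-q(Q)|\le Z:=\sup_\lambda|(Q_m-Q)s_\lambda|$.

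The function $s_\lambda(y)$ is continuous and nondecreasing in $\lambda$. For each $r\ge0$, the sets $\{s_\lambda>r\}$ are therefore the threshold sets of the single variable $y\mapsto\sup\{\lambda:s_\lambda(y)\le r\}$. The layer-cake formula and the DKW inequality (Massart, 1990) give $\mathbb EZ\le\int_0^\infty2e^{-2mt^2}dt\le1.26/\sqrt m$. McDiarmid's inequality then gives
$$\mathbb P\big(Z>(1.26+\sqrt{t/2})/\sqrt m\big)\le e^{-t}.$$

For $N\ge2$ we have $m=\lfloor N/2\rfloor\ge N/3$, so this threshold is at most $3\sqrt{(1+t)/N}$. The error never exceeds one, which gives the truncation and also covers $N\le1$. The groups are conditionally independent, so the coupling fact applies. ∎

### B.2 Properties of the penalties

**Lemma 4.** Let $F(t)=\|\psi(\ell_z+t_z,m_z)\|_R$ and $\mathsf W_\delta=\mathsf W_\delta(R,m,\ell)$. Let $k\ge1$ be an integer.

(i) $\mathbb P(F(E)\ge\sqrt k\,w)\le\mathbb P(F(E)\ge w)^k$, and likewise with $>$ in both events. Hence $\mathsf W_{\delta^k}\le\sqrt k\,\mathsf W_\delta$. Also $T^\nu_{\delta^k}\le\sqrt k\,T^\nu_\delta$.

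(ii) If $u\ge0$ and $\sum_zu_z\le\log(1/\delta)$, then $F(u)\le\mathsf W_\delta$.

(iii) Let $\phi_\delta(R)=\max\{\sum_xR(x)\psi(1,nR(x)),\ \psi(\log(1/\delta),n)\}$. If $m\le nR$, then $\mathsf W_\delta\ge\phi_\delta(R)$. Also $T^\nu_\delta(\pi)\ge\phi_\delta(P^\nu)$ for all $\pi$.

*Proof.* (i) The function $F$ is monotone and $F(E)\le\sqrt kF(E/k)$. Moreover, $E/k$ has the law of the coordinatewise minimum of $k$ independent copies of $E$. For $T$, rescale $u$.

(ii) For $s\in(0,1)$, we have $\mathbb P(E\ge su)\ge\delta^s>\delta$, so $F(su)\le\mathsf W_\delta$. Let $s\to1$.

(iii) Use the diagonal plan. For the first term take $u=0$. For the second take $u_z=R(z)\log(1/\delta)$ in (ii), or $u_{z,a}=\nu_{z,a}\log(1/\delta)/n$ in (3). ∎

### B.3 Bounds uniform over policies (Proposition 1)

We treat two choices of $b$ in (2) together. One is the rank. The other is the *diagonal choice*, with $b(x,x)=1$ and $b(x,z)=\infty$ for $z\ne x$, under which $\ell^\nu(z,z,a)=\ell^\nu(z,a)$. Both satisfy $\sum_zb(x,z)^{-2}\le2$. Abbreviate $\ell=\ell^\nu(x,z,a)$ and $L=1+\log(|\mathcal X||\mathcal A|)$, and fix any $R\in\Delta(\mathcal X)$.

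**Step 1: a typical set.** For $t\in[0,\infty)^{\mathcal X\times\mathcal A}$, put
$$S_t(x)=\min\Big\{1,\sum_{(z,a):\,\ell<L}\psi\big((t_{z,a}-2\ell)_+,\nu_{z,a}\big)\Big\}.$$
Every cell in this sum has $\nu_{z,a}>0$. If $\nu_x>0$ and $t=E$, its term has expectation at most
$$\frac{e^{-2\ell}}{\sqrt{\nu_{z,a}}}\le\frac{e^{-2}}{b(x,z)^2}\cdot\frac{\nu_{z,a}}{\nu_z}\cdot\frac1{\sqrt{\nu_x}}.$$
Summing gives $\mathbb ES_E(x)\le\psi(1,\nu_x)$, which also holds trivially when $\nu_x=0$. By a union bound and Markov's inequality, the closed set
$$\mathcal G=\Big\{t:\ \max_{z,a}t_{z,a}\le2L,\quad\sum_xR(x)S_t(x)\le4\sum_xR(x)\psi(1,\nu_x)\Big\}$$
contains $E$ with probability at least $1-e^{-2}-1/4>1/2$.

**Step 2: boost the probability.** Write $E_{z,a}=|G_{z,a}|^2/2$, where the $G_{z,a}$ are independent standard Gaussian vectors in $\mathbb R^2$. By Gaussian isoperimetry (Borell, 1975), the Euclidean $s$-neighborhood of a set of measure at least $1/2$ has measure at least $1-e^{-s^2/2}$. Take $s^2=2\log(1/\delta)$. With probability at least $1-\delta$, there are then $t\in\mathcal G$ and $u\ge0$ with $\sum u_{z,a}\le\log(1/\delta)$ and $E\le2t+2u$.

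On this event, $1+E_{z,a}\le5(\ell+u_{z,a})+2(t_{z,a}-2\ell)_+$, and the last term vanishes when $\ell=L$. Hence, for all $x,z,a$,
$$\psi(1+E_{z,a},\nu_{z,a})\le\sqrt5\,\psi(\ell+u_{z,a},\nu_{z,a})+\sqrt2\,S_t(x).\tag{10}$$

**Step 3: integrate.** For (a), use the rank and $R=P^\nu$. Integrate (10) against $\gamma(x,z)\pi_z(a)$ for any $\gamma\in\Gamma(P^\nu)$. The last term depends only on the first marginal, which is fixed. By Lemma 4(iii), the total is at most $(\sqrt5+4\sqrt2)T^\nu_\delta(\pi)\le8T^\nu_\delta(\pi)$.

For (b), use the diagonal choice and $R=P$. Take $x=z$ and $a=\pi(z)$, and integrate against $P$. Lemma 4(ii), applied with $(u_{z,\pi(z)})_z$ and with $0$, bounds the total by $(\sqrt5+4\sqrt2)W^\nu_\delta(\pi)$. ∎

## C Policy-Learning Guarantees

In this appendix, $\nu=\nu^0$ and $\tau=\mathrm{TV}(\widehat P,P^0)$. Note that $16\delta'\le\delta$. By Lemma 4(i), it suffices to bound the regret by the penalties at level $\delta'$. If $n<4\log(1/\delta')$, these penalties are at least $1/2$ by Lemma 4(iii), and the bounds are trivial. We therefore assume $n\ge4\log(1/\delta')$.

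### C.1 From observed to expected counts

**Lemma 5.** There are arrays $E^-$ and $E^+$, not necessarily independent of each other, such that with probability at least $1-3\delta'$,
$$\tau\le2\phi_{\delta'}(P^0),\qquad N_{z,a}\ge\nu_{z,a}/8-E^-_{z,a},\qquad N_z\le8\nu_z+2E^+_z\qquad\text{for all }z,a.$$
On this event, for both choices of $b$, all $x,z,a$ and all $t\ge0$,
$$\begin{aligned}\psi(\ell^N(x,z,a)+t,N_{z,a})\le{}&10\psi(\ell^\nu(x,z,a)+t,\nu_{z,a})+4\psi(E^-_{z,a},\nu_{z,a})\\&+2\psi(E^+_z,\nu_z)+2\psi(E^+_x,\nu_x).\end{aligned}\tag{11}$$

*Proof.* We have $\mathbb E|\widehat P(x)-P^0(x)|\le\min\{2P^0(x),\sqrt{P^0(x)/n}\}$, so $\mathbb E\tau\le\phi_{\delta'}(P^0)$. McDiarmid's inequality gives the bound on $\tau$ outside probability $\delta'$.

Let $Z\sim\mathrm{Poi}(\lambda)$. The Chernoff bound and the inequality $k\log(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$ give, for either sign,
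$$\mathbb P\big(\pm(\sqrt Z-\sqrt\lambda)\ge\sqrt t\big)\le e^{-t}.\tag{12}$$
Extend the sample to an infinite sequence. Take initial segments whose lengths are $\mathrm{Poi}(n/4)$ and $\mathrm{Poi}(4n)$, independent of the sequence. By (12), these lengths bracket $n$ outside probability $2e^{-n/4}\le2\delta'$. Within each segment the cell counts are independent Poisson variables. Apply (12) and the coupling fact to the cell counts of the first segment and the context counts of the second. This yields the two count bounds.

The right side of (11) is at least one unless $\nu_{z,a}>0$, $E^-_{z,a}\le\nu_{z,a}/16$, $E^+_z\le\nu_z/4$ and $E^+_x\le\nu_x/4$. In that case $N_{z,a}\ge\nu_{z,a}/16$, $N_z\le9\nu_z$ and $N_x\le9\nu_x$. Hence $\ell^N\le\ell^\nu+\log144\le6\ell^\nu$, and (11) follows from $\sqrt{96}<10$. ∎

### C.2 Every policy class (Theorem 1)

Condition on the contexts and actions. By Lemmas 1 and 3 and Proposition 1(a), outside probability $\delta'$,
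$$|\Phi_{\widehat P}(\widehat q^{(1)}_\pi)-\Phi_{\widehat P}(q_\pi)|\le24T^N_{\delta'}(\pi)\qquad\text{for all }\pi.$$
The objective of Algorithm 1 is continuous, so its maximum exists. Optimality of $\widehat\pi$ and Lemma 1 give
$$V(\pi)-V(\widehat\pi)\le48T^N_{\delta'}(\pi)+2\tau\qquad\text{for all }\pi\in\Pi.\tag{13}$$

Now remove the conditioning. Let $T'$ be the penalty (3), at level $\delta'$, of the one-action table $(\nu_z)_z$. Its logarithms are no larger than those of $\nu$. A budget $u_z$ can be split as $u_{z,a}=u_z\nu_{z,a}/\nu_z$ wherever $\nu_z>0$. Thus $T'\le T_{\delta'}(\pi)$ for every $\pi$.

Apply Proposition 1(a) to $E^-$ with the table $\nu$, and to $E^+$ with the one-action table. Outside probability $2\delta'$, for all $\pi$,
$$\Big\|\sum_a\pi_z(a)\psi(E^-_{z,a},\nu_{z,a})\Big\|_{P^0}\le8T_{\delta'}(\pi),\qquad\|\psi(E^+_z,\nu_z)\|_{P^0}\le8T_{\delta'}(\pi).$$
The second bound also controls $\sum_xP^0(x)\psi(E^+_x,\nu_x)$, because $P^0\in\mathcal U(P^0)$.

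Change the center in $T^N_{\delta'}$ from $\widehat P$ to $P^0$ by Lemma 1, and apply (11). This gives $T^N_{\delta'}(\pi)\le\tau+74T_{\delta'}(\pi)$. Substitute into (13) and use $\tau\le2T_{\delta'}(\pi)$. The total failure probability is at most $6\delta'$. ∎

### C.3 Unrestricted class (Theorem 2)

In Steps 1–3, condition on the contexts and actions. Write $\Phi$ and $\|\cdot\|$ for the functionals centered at $\widehat P$, and put
$$\widehat W=W^N_{\delta'},\qquad w=\widehat W(\pi^\star),\qquad\theta=q_{\pi^\star},\qquad v=\Phi(\theta),\qquad h=\widehat q^{(1)}_{\widetilde\pi}.$$
Let $P_1,P_2,P_3$ be the witnesses of Lemma 2 for $\widehat P$, $\theta$ and $r=51w$. They do not depend on the observed rewards.

**Step 1: good events.** For a deterministic $\pi$, define
$$\mathcal A_x(\pi)=\{a:N_{x,a}\ge N_{x,\pi(x)}\},\qquad f^{(j)}_\pi(x)=\max_{a\in\mathcal A_x(\pi)}|\widehat q^{(j)}(x,a)-q(x,a)|.$$
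We have $1+\log|\mathcal A_x(\pi)|\le\ell^N(x,\pi(x))$. The maximum of $k$ standard exponentials is stochastically dominated by $\log k$ plus one standard exponential. Lemma 3 therefore gives $\mathbb P(\|f^{(j)}_\pi\|>3\widehat W(\pi))\le\delta'$ for each fixed $\pi$.

The policy $\widetilde\pi$ is independent of the second groups. Also $q_\pi\le\theta$ for every $\pi$, since $\pi^\star$ is greedy. Together with Lemma 3 and Proposition 1(b), these facts show that outside probability $5\delta'$,
$$\|f^{(1)}_{\pi^\star}\|\le3w,\qquad\|f^{(2)}_{\widetilde\pi}\|\le3\widehat W(\widetilde\pi),\qquad\max_i\mathbb E_{P_i}(h-\theta)_+\le24\widehat W(\widetilde\pi).$$

**Step 2: the first stage.** Optimality of $\widetilde\pi$ gives
$$\Phi(h)-48\widehat W(\widetilde\pi)\ge\Phi(\widehat q^{(1)}_{\pi^\star})-48w\ge v-51w.$$
On the other hand, $\Phi(h)\le\mathbb E_{P_1}h\le v+24\widehat W(\widetilde\pi)$. Hence $24\widehat W(\widetilde\pi)\le51w=r$. Both hypotheses of Lemma 2 now hold, and so $\Phi(h\wedge\theta)\ge v-306w$.

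**Step 3: the second stage.** Let $\widetilde\theta(x)=\max_{a\in\mathcal A_x(\widetilde\pi)}q(x,a)$. If $\pi^\star(x)\in\mathcal A_x(\widetilde\pi)$, then $\widetilde\theta(x)=\theta(x)$. Otherwise $\widetilde\pi(x)\in\mathcal A_x(\pi^\star)$, and so $\widetilde\theta(x)\ge q(x,\widetilde\pi(x))\ge h(x)-f^{(1)}_{\pi^\star}(x)$. In both cases,
$$q_{\widehat\pi}\ \ge\ \widetilde\theta-2f^{(2)}_{\widetilde\pi}\ \ge\ h\wedge\theta-f^{(1)}_{\pi^\star}-2f^{(2)}_{\widetilde\pi}.$$
It follows that $\Phi(q_{\widehat\pi})\ge v-322w$. By Lemma 1, $V(\pi^\star)-V(\widehat\pi)\le322w+2\tau$.

**Step 4: pass to the population.** Let $F$ be the function of Lemma 4 that defines $W_{\delta'}(\pi^\star)$. Use Lemma 1 and (11), with the diagonal choice and $x=z$. For every vector $t\ge0$,
$$\big\|\psi(\ell^N(z,\pi^\star(z))+t_z,N_{z,\pi^\star(z)})\big\|_{\widehat P}\le\tau+10F(t)+4F\big((E^-_{z,\pi^\star(z)})_z\big)+4F(E^+).$$
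Outside probability $2\delta'$, the last two values of $F$ are at most $W_{\delta'}(\pi^\star)$. Substituting a fresh exponential array for $t$ and taking quantiles gives $w\le\tau+18W_{\delta'}(\pi^\star)$. Finally, $\tau\le2W_{\delta'}(\pi^\star)$. The total failure probability is at most $10\delta'$. ∎

### C.4 Known profile (upper bound of Theorem 3)

At each $x$, maximize $\widehat q^{(1)}(x,a)$ over the actions with $N_{x,a}\ge m_x/16$. Choose any action if there is none.

Work on the event of Lemma 5. Call $x$ *regular* if $m_x>0$, $N_{x,\pi^\star(x)}\ge m_x/16$ and $N_x\le9\nu_x$. At a context that is not regular, $4\psi(E^-_{x,\pi^\star(x)},m_x)+2\psi(E^+_x,m_x)\ge1$, which bounds the loss there.

At a regular context, $\pi^\star(x)$ is eligible, and at most $\min\{|\mathcal A|,144/\mu_x\}\le e^{\bar\ell_x+4}$ actions are. Regularity depends only on the counts. As in Step 1 above, the loss is then at most
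$$6\psi(\bar\ell_x+5+E_x,m_x/16)\le60\psi(\bar\ell_x+E_x,m_x)$$
for an array $E$. By Lemma 1, the regret is at most $66\overline W_{\delta'}$ outside probability $6\delta'$. ∎

## D Proof of the Minimax Lower Bound (Theorem 3)

The optimal robust reward will be the same at every context, so that the regret equals the norm of the loss vector. We draw the gaps at random so that this vector dominates a random thinning of the noise in (4).

We may assume $\delta\ge e^{-2n}$. Indeed, $\mathfrak R_\delta$ is nonincreasing in $\delta$, and Lemma 4(iii) gives $\overline W_{e^{-2n}}=1$, the largest possible width.

### D.1 Step 1: Hard instances

Let $Q_t$ be the mixture of $Q^+$, with weight $t$, and the point mass at zero. By (1), $t\mapsto q(Q_t)$ is convex and 1-Lipschitz. It vanishes at $0$ and is at least $\alpha/2$ at $t_0=1-\alpha/2$. Its slope on $[t_0,1]$ is therefore at least $\alpha/2$. With $B_p=(1-p)Q_{t_0}+pQ^+$, we obtain
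$$q(B_p)-q(B_{p'})\ge\tfrac{\alpha^2}4(p-p')\qquad(0\le p'\le p\le1).\tag{14}$$

Let $K_x=\min\{|\mathcal A|-1,\lfloor1/\mu_x\rfloor\}$. Then $K_x\ge2$ and $\bar\ell_x\le2\log(eK_x)$. At context $x$, the logger plays each of $K_x$ candidate actions with probability $\mu_x$, and one further action with the remaining probability. Non-candidates have reward zero.

Independently over $x$, draw $J_x$ uniformly among the candidates, and an independent exponential $U_x$ of mean 2. For a small universal $c_0\le1/4$, put
$$\Delta_x=c_0\,\psi(\bar\ell_x+U_x,m_x).$$
Action $J_x$ has law $B_{1/2}$, and the other candidates have law $B_{1/2-\Delta_x}$. Each such instance lies in $\mathcal M(P^0,\mu)$.

### D.2 Step 2: Robust regret and independence

Let $I_x=\mathbf 1\{\widehat\pi_x(J_x)\le1/2\}$. Since $q_{\pi^\star}$ is constant, (14) gives
$$V(\pi^\star)-V(\widehat\pi)=\|q_{\pi^\star}-q_{\widehat\pi}\|_{P^0}\ge\tfrac{\alpha^2}8\|\Delta_zI_z\|_{P^0}.\tag{15}$$

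Draw $\mathrm{Poi}(16n)$ observations and give the learner the first $n$. If there are too few, let it output a fixed policy. By (12), this changes probabilities by at most $e^{-9n}$.

Generate each draw from $B_p$ through a Bernoulli$(p)$ label. Let $\mathcal F$ be generated by $U$, the observations, their labels and the learner's random seed. Let $Z_x$ consist of $U_x$ and the label counts in the cells of $x$. The pairs $(J_x,Z_x)$ are independent over $x$. The likelihood factorizes, so given $\mathcal F$ the $J_x$ are independent, and the posterior of $J_x$ depends only on $Z_x$.

At most one action receives probability above $1/2$. Given $\mathcal F$, the $I_x$ are therefore independent, with means at least $e_x=1-\max_j\mathbb P(J_x=j\mid Z_x)$. Thin them independently to indicators $I'_x\le I_x$ with conditional means exactly $e_x$. The pairs $(U_x,I'_x)$ are then independent over $x$, and $\mathbb P(I'_x=1\mid U_x)$ is the Bayes error for identifying $J_x$.

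### D.3 Step 3: Relative entropy and testing

Fix $x$ and $U_x=u$, and drop the subscript. We use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. The relative entropy between the laws of the label counts under two values of $J$ is at most
$$16m\big[\mathrm{kl}(\tfrac12,\tfrac12-\Delta)+\mathrm{kl}(\tfrac12-\Delta,\tfrac12)\big]\le150m\Delta^2\le\kappa(\bar\ell+u),\qquad\kappa=150c_0^2.$$
We apply the Fano and Bretagnolle–Huber inequalities (Tsybakov, 2009, Chapter 2) in two regimes.

Suppose $u\le20\bar\ell$. By Fano's inequality, the Bayes success probability $s$ satisfies $\mathrm{kl}(s,1/K)\le42\kappa\log(eK)$. Since $\inf_{K\ge2}\mathrm{kl}(0.55,1/K)/\log(eK)>0$, a small enough $c_0$ forces $s\le0.55$.

Suppose $u>20\bar\ell$, and take $\kappa\le1/32$. The relative entropy is then at most $u/16$. Reveal the unordered pair consisting of $J$ and one other uniformly chosen candidate. The Bretagnolle–Huber inequality gives error at least $\frac14e^{-u/16}$, which exceeds $0.45e^{-u/8}$ because $u>20$.

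In both regimes the error is at least $0.45e^{-u/8}$. Hence, for $t\ge0$,
$$\mathbb P(I'_x=1,\ U_x\ge t)\ge0.45\int_t^\infty\tfrac12e^{-5u/8}\,du=0.36e^{-5t/8}\ge\tfrac13e^{-t}.$$
By independence over $x$, the vector $(\Delta_xI'_x)_x$ stochastically dominates $(c_0\,\xi_x\,\psi(\bar\ell_x+E_x,m_x))_x$. Here the $\xi_x$ are i.i.d. Bernoulli$(1/3)$ and independent of $E$.

### D.4 Step 4: From testing errors to the width

Fix $f\ge0$ and color the contexts independently and uniformly with three colors. By subadditivity, some color class carries at least a third of $\|f\|_{P^0}$. By symmetry, $\mathbb P(\|\xi f\|_{P^0}\ge\|f\|_{P^0}/3)\ge1/3$.

Let $F$ be the function defining $\overline W_\delta$. By the definition of the quantile, $\mathbb P(F(E)\ge\overline W_\delta)\ge\delta$. Lemma 4(i) then gives $\mathbb P(F(E)\ge\overline W_\delta/\sqrt6)\ge\delta^{1/6}$.

Combine these facts with (15). Under the prior and the original sample size,
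$$\mathbb P\Big(V(\pi^\star)-V(\widehat\pi)\ge\frac{c_0\alpha^2}{24\sqrt6}\overline W_\delta\Big)\ge\frac{\delta^{1/6}}3-e^{-9n}\ge1.05\,\delta-e^{-7}\delta>\delta,$$
where we used $e^{-2n}\le\delta\le1/4$. Some instance in the support of the prior therefore has failure probability above $\delta$. ∎

## E Details of the Examples

### E.1 Total-variation shift (Corollary 1)

In (3), mass that stays in place has $b=1$. Mass that moves has $b=d$ and totals at most $\epsilon$. Apply Jensen's inequality to the first part and $u_{z,a}\le\log(1/\delta)$ to the second. This bounds $T_\delta(\pi)$ by the bracket in (7), and Theorem 1 gives the upper bound.

For the lower bound we use Theorem 3, with $\bar\ell_x=\ell$. Lemma 4(ii) with $u_z=\log(1/\delta)/d$ bounds $\overline W_\delta$ below by the first term of (7). Next, $\|f\|_{P^0}\ge\epsilon\max_zf(z)$, and
$$\mathbb P\big(\max_zE_z\ge\log(d/(2\delta))\big)\ge1-e^{-2\delta}>\delta.$$
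Since $\log(d/(2\delta))\ge\frac12\log(d/\delta)$, this gives the second term up to a constant. ∎

**The earlier learner.** Run at confidence $\delta/2$, it subtracts $\min\{1,\kappa/\sqrt{N_{x,a}}\}$ from each empirical robust reward and clips at zero. Here $\kappa\ge\sqrt{\log(d/\delta)/2}$ does not depend on $n$.

Use squared reward cost with $\epsilon_{\mathcal Y}\le1/2$, so that a point mass at $y\ge\sqrt{\epsilon_{\mathcal Y}}$ has robust reward $y-\sqrt{\epsilon_{\mathcal Y}}$. At every context, log actions 1 and 2 with probabilities $1/5$ and $4/5$. Give them deterministic rewards $1$ and $1-\Delta$, where $\Delta=\kappa/(4\sqrt m)$. Give the other actions reward zero.

As $n\to\infty$, the two penalties differ by $(2+o_{\mathbb P}(1))\Delta$ at each context. With probability tending to one, the learner chooses action 2 everywhere and has regret $\Delta$.

### E.2 Continuous contexts (Corollary 2)

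Put $\Lambda=\log(e+n\epsilon^{2\beta+k})$ and $M=\lceil(n/\Lambda)^{1/(2\beta+k)}\rceil$. Then
$$nM^{-(2\beta+k)}\asymp\Lambda\asymp\log(e+\epsilon M),\tag{16}$$
and the claimed rate is $M^{-\beta}$. Divide the cube into $M^k$ congruent bins.

**Upper bound.** Treat the bins as contexts, with the distance between centers as cost and with radius $\epsilon+1/M$. Let $\bar V$ be the value in this finite problem. Run Algorithm 1 on its unrestricted class.

The reward law of a binned cell is a mixture of the laws in that bin. (For a cell of probability zero, use the law at the center.) Its robust reward is thus within $M^{-\beta}$ of $q(x,a)$ throughout the bin. Every admissible continuous plan induces an admissible binned plan, so $V(\widehat\pi)\ge\bar V(\widehat\pi)-M^{-\beta}$.

In each bin, let $\bar\pi$ choose an action that $\pi^\star$ uses on at least a fraction $1/|\mathcal A|$ of the bin. Its binned propensity is at least $\mu/|\mathcal A|$. The function $\theta=\max_aq(\cdot,a)$ is $\beta$-Hölder with constant one. Hence the binned robust reward of $\bar\pi$ is at least the value of $\theta$ at the center, minus $2M^{-\beta}$.

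An admissible binned plan lifts to a pair $(X,Z)$, with $X$ uniform, $Z$ a bin center and $\mathbb E\|X-Z\|_\infty\le\epsilon+2/M$. The point $Z'=X+\epsilon(Z-X)/(\epsilon+2/M)$ has an admissible law, and $\mathbb E\|Z-Z'\|_\infty\le2/M$. By Jensen's inequality, $\mathbb E\theta(Z)\ge V(\pi^\star)-2M^{-\beta}$. Thus $\bar V(\bar\pi)\ge V(\pi^\star)-4M^{-\beta}$.

Finally, $b(x,z)\le(1+2Mc(x,z))^k$ and the bins are equally likely. Jensen's inequality in (3) gives
$$T_\delta(\bar\pi)\lesssim\sqrt{M^k\log(e+\epsilon M)/n}\asymp M^{-\beta}.$$
Theorem 1 completes the upper bound.

**Lower bound.** Log two actions with probability $1/2$ each, and give the others reward zero. Independently in each bin $H$, choose one of the two uniformly and give it law $B_{1/2}$. Give the other the law $B_{1/2-\Delta(x)}$, where $\Delta(x)=c_1\,\mathrm{dist}_\infty(x,\partial H)^\beta$ and $c_1\le1/4$. These instances lie in the class, and their optimal robust reward is constant.

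Call a bin *erroneous* if the $\Delta$-weighted average probability that $\widehat\pi$ gives to its optimal action is at most $1/2$. By (14), the average loss on such a bin is $\gtrsim M^{-\beta}$.

Poissonize as in D.2. The relative entropy per bin is at most $80c_1^2nM^{-(2\beta+k)}$. By (16), this is at most $\log(e+\epsilon M)$ for small $c_1$. Put $j=\max\{1,\lfloor\epsilon M\rfloor\}$. The thinning argument of D.2 and the Bretagnolle–Huber inequality show that the errors dominate independent events, each of probability at least $1/(4(e+\epsilon M))\ge1/(20j)$.

Choose $\lfloor M/j\rfloor^k$ disjoint cubes of $j^k$ bins each. They cover volume at least $2^{-k}$. Each contains an erroneous bin with probability at least $1-e^{-1/20}>0.048$. Hence, with probability at least $0.028$, more than a fraction $0.02$ of the cubes contain one.

In each such cube, the adversary spreads all the mass uniformly over an erroneous bin. No mass moves if $j=1$, and otherwise it moves by at most $j/M\le\epsilon$. The regret is therefore $\gtrsim M^{-\beta}$ with probability at least $0.028-e^{-9n}>1/50$. ∎
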